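# Simplicial Depth: The Median Is Exponentially Fragile in High Dimensions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A simplicial median is a position covered by the largest fraction of the simplices spanned by the data. Its breakdown point in $\mathbb R^d$ is usually quoted as at most $1/(d+2)$. We show that the worst case is exponentially smaller. For every sufficiently large $d$ there is a distribution with a density for which a fraction at most $e^{-cd}$ of outliers, also with a density, moves every simplicial median arbitrarily far away. These medians have halfspace depth at most $e^{-cd}$. The same happens for suitable large data sets in general position, both under Liu's definition and under the revised definition of Burr, Rafalin and Souvaine. A lower bound of the same exponential type shows that, over distributions with densities, the worst-case breakdown point and the worst-case halfspace depth of the simplicial median are both $e^{-\Theta(d)}$. The constant $c>0$ is absolute but very small.

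## 1 Introduction

A depth function ranks the positions of $\mathbb R^d$ from the center of a distribution outward, and its maximizers serve as multivariate medians. Two standard choices are the *halfspace depth* of Tukey [18] and the *simplicial depth* of Liu [13]. This paper asks whether the center selected by the second must be central according to the first, and how many outliers are needed to move it.

Most of our arguments concern distributions with densities, for which the boundaries of simplices play no role. The results are then transferred to finite data sets. We write $[k]=\{1,\dots,k\}$, and $e_i$ for the standard basis vectors.

### 1.1 Robustness of depth functions

**Definition 1. Halfspace depth:** $HD(F;x)$ is the infimum of the $F$-mass of the closed halfspaces containing $x$.

**Definition 2. Breakdown point:** The breakdown point of a median at $F$ is the infimum of those $\varepsilon$ for which the medians of $(1-\varepsilon)F+\varepsilon Q$ form an unbounded set, as $Q$ ranges over the distributions with densities.

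Every distribution has a *centerpoint*, a position of halfspace depth at least $1/(d+1)$. As a result the halfspace median has breakdown point at least $1/(d+1)$ [8]. More generally, a median with guaranteed halfspace depth $\alpha$ has breakdown point at least $\alpha$.

### 1.2 Simplicial Depth Background

**Definition 3. Simplicial depth (Liu [13]):** For independent $X_1,\dots,X_{d+1}$ with distribution $F$,
$$SD(F;x)=\Pr\big(x\in \operatorname{conv}(X_1,\dots,X_{d+1})\big),\qquad SD^*(F)=\max_x SD(F;x).$$
Every maximizer is a *simplicial median*. For a finite data set, $SD_{Liu}$ is the fraction of the closed simplices spanned by the data that contain $x$. The revised depth $SD_{BRS}$ of [5] averages this with the corresponding fraction of open simplices.

Burr, Rafalin and Souvaine [5] bounded the planar simplicial depth in terms of the halfspace depth. They deduced that the search for the simplicial median can be confined to deep halfspace contours, and proposed developing this relation further. In fixed dimension, Afshani, Sheehy and Stein [2] compare the two depths up to factors depending on $d$. Bukh, Matoušek and Nivasch [4] showed that a centerpoint can have very small simplicial depth. Our question goes in the opposite direction.

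Chen [7] studied the breakdown point of the simplicial median, and the survey [16] lists the upper bound $1/(d+2)$. Nagy [15] revisited its robustness using discrete geometry. Lower bounds come from the first selection lemma, which bounds $SD^*$ from below (Bárány [3], Gromov [12]). According to [1, Section 7], Norin has recently determined the sharp constant in that lemma.

Repeated data points cause a separate and elementary problem. With closed simplices, an atom of mass $\varepsilon$ has depth at least $1-(1-\varepsilon)^{d+1}$, while a distribution with a density has depth at most $2^{-d}$. This is an effect of counting boundaries, related to the overcounting of data points discussed in [5, Section 6.2]. It does not arise for densities, and it is negligible for large sets in general position. In those settings we know of no earlier upper bound that decays faster than a multiple of $1/d$.

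### 1.3 The Median in High Dimensions

**Theorem 1.** There are absolute constants $c>0$ and $d_0$ with the following property. For every $d\ge d_0$ there are a distribution $F$ on $\mathbb R^d$, with a density and bounded support, and a number $0<\varepsilon\le e^{-cd}$. For every $R>0$ there are a ball $\mathcal U$ at distance at least $R$ from the convex hull of the support of $F$, and a distribution $Q$ with a density supported in $\mathcal U$, such that $G=(1-\varepsilon)F+\varepsilon Q$ satisfies
$$\sup_{x\notin\mathcal U}SD(G;x)\le e^{-cd}\,SD^*(G).$$
In particular, every simplicial median of $G$ lies in $\mathcal U$ and has halfspace depth at most $e^{-cd}$.

Thus the median of $G$ is far from being a centerpoint, and every centerpoint of $G$ misses the maximum simplicial depth by an exponential factor. No halfspace contour at level $1/\mathrm{poly}(d)$ is guaranteed to contain the median.

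**Theorem 2.** Let $d\ge d_0$ and let $n$ be sufficiently large in terms of $d$. There is a set $\mathcal S$ of $n$ points in $\mathbb R^d$ with the following property. For every $R>0$ there is a set $\mathcal T$ of at most $e^{-cd}n$ points, with $\mathcal S\cup\mathcal T$ in general position, such that under both $SD_{Liu}$ and $SD_{BRS}$ for $\mathcal S\cup\mathcal T$:

1. every simplicial median is at distance at least $R$ from $\operatorname{conv}\mathcal S$;
2. at least a quarter of the points of $\mathcal T$ are deeper than every point of $\mathcal S$.

Let $\varepsilon_d$ be the infimum of the breakdown point of the simplicial median, and $\alpha_d$ the infimum of the halfspace depth of a simplicial median, over all distributions on $\mathbb R^d$ with densities.

**Theorem 3.** For all $d\ge d_0$,
$$\frac{e^{-(d+1)}}{4(d+1)}\le\alpha_d\le\varepsilon_d\le e^{-cd}.$$

The upper bounds are the new content. They rest on a distribution whose maximum depth increases exponentially when a single coordinate is deleted. Section 2 constructs it, Section 3 bounds its depth at every position, and Section 4 adds the outliers. Section 5 proves the lower bound by the known route through a selection lemma.

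We use two published results on random simplices in $\mathbb R^D$. If $F$ has a density, then $SD^*(F)\le2^{-D}$ (Wagner and Welzl [21]). If $F$ is also centrally symmetric, its center has depth exactly $2^{-D}$ (Wendel [22]).

We also use the following consequence of Fatou's lemma, which we call *semicontinuity*. If random points $X_p^t$ converge almost surely to $X_p$, and $x_t\to x$, then all limit points of $\Pr(x_t\in\operatorname{conv}\{X^t_p\})$ lie between $\Pr(x\in\operatorname{int}\operatorname{conv}\{X_p\})$ and $\Pr(x\in\operatorname{conv}\{X_p\})$.

## 2 A Distribution with a Deep Projection

The distribution has rare *red* points, which carry labels, and common *blue* points. In the projection, one position is covered by simplices with exponentially many label vectors $b$, all solving one linear system $Ab=v$. The deleted coordinate separates these label vectors. A simplex can compensate by mixing labels, but the choice of $A$ then forces it to have many additional red vertices. Blue vertices supply small corrections, and they are designed so that large corrections are expensive.

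### 2.1 Labels

The first lemma is the usual random construction of a sparse parity-check matrix [11, 17]. We write $A_i$ for the columns of $A$.

**Lemma 1.** For every integer $B\ge2$ there is $\beta\in(0,B^{-2}]$ such that, for all large $k$ and all $r\ge k/4$, some integer $r\times k$ matrix $A$ has these properties:

1. any $\lceil\beta k\rceil$ columns are linearly independent;
2. $Ab$ takes at most $2^k$ values as $b$ ranges over $[B]^k$.

*Proof.* We use $r_0=\lceil\kappa k\rceil$ rows, for a small $\kappa<1/5$, and pad with zero rows. Let each column be the sum of three independent uniformly chosen basis vectors. Then $Ab$ is a nonnegative integer vector with sum at most $3Bk$. It therefore takes at most $\binom{3Bk+r_0}{r_0}\le(e(1+3B/\kappa))^{r_0}$ values, which is at most $2^k$ for small $\kappa$ and large $k$.

In a minimal dependent set of $t$ columns, no row is met by exactly one column. So the $3t$ choices fall in $\lfloor3t/2\rfloor$ rows. For $3t/2\le r_0$, the probability that such a set exists is at most
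$$\binom kt\binom{r_0}{\lfloor 3t/2\rfloor}\Big(\frac{3t}{2r_0}\Big)^{3t}\le\big(C_\kappa\sqrt{t/k}\big)^t .$$
For small $\beta$ the sum over $t\le\lceil\beta k\rceil$ is less than 1. $\square$

Fix real numbers $H_1,\dots,H_k$ that are algebraically independent over $\mathbb Q$.

**Lemma 2.** Let $T\subseteq V\subseteq[k]$ with $|T|<\beta k$, let $s_i>0$ for $i\in V$, and let $v\in\mathbb R^{r+1}$. At most $B^{|V|/2}$ vectors $b\in[B]^{V\setminus T}$ satisfy
$$\sum_{i\in V\setminus T}s_ib_i(A_i,H_i)\in v+\operatorname{span}\{(A_i,H_i):i\in T\}.$$

*Proof.* By Lemma 1, the columns indexed by $T$ are independent and their span contains no other column. Hence there is a rational vector $u$ with $u\cdot A_i=0$ exactly when $i\in T$. There is also a vector $u'$ over the field $\mathbb Q(H_i:i\in T)$ with $u'\cdot A_i=H_i$ for $i\in T$.

The map $(a,h)\mapsto(u\cdot a,\ h-u'\cdot a)$ annihilates the span in the statement. For $i\in V\setminus T$ it sends $s_i(A_i,H_i)$ to a vector $v_i\in\mathbb R^2$ of slope $(H_i-u'\cdot A_i)/(u\cdot A_i)$. These slopes are algebraically independent over $\mathbb Q$.

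Let $t$ be the dimension of the rational span of the $v_i$. All the slopes lie in a field generated by $2t$ real numbers, so $t\ge|V\setminus T|/2$. The condition on $b$ fixes $\sum b_iv_i$, and therefore determines $t$ of the $b_i$ from the others. $\square$

### 2.2 The Distribution

Choose absolute constants in the following order:

- $B=\lceil\exp(2^{51})\rceil$, and $\beta$ as in Lemma 1;
- $\phi>0$ with $\phi^\beta\le2^{-22}/B$, and $\theta=\phi^2/B$;
- $\delta\in(0,1/2]$ with $(B/\phi)^\delta\le2$;
- an integer $m$ with $384\,(16/\sqrt m)^\delta\le2^{-14}\theta$.

For large $d$ put
$$k=\Big\lfloor \frac d{2m+5/2}\Big\rfloor,\qquad L=2mk,\qquad r=d-2-L-2k .$$
Then $k/4\le r\le k-3$. Take $A$ from Lemma 1. Two more parameters, a large $M$ and then a small $\eta>0$, will be chosen after $d$.

**Definition 4. The distributions $F_0,F_1,F_2$:** A random point is red with probability $\tau=\phi k/L$ and blue otherwise. A red point has a uniform type $(i,b)\in[k]\times[B]$; we call $i$ its *group* and $b$ its *label*. A blue point has type $0$ with probability $1/2$, and each type $i\in[k]$ with probability $1/(2k)$.

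For $0\le i\le k$, let $g^i\in\mathbb R^L$ have entries indexed by $(j,\ell)\in[k]\times[2m]$, given by
$$g^i_{(j,\ell)}=\pm M^{U+\ell}\quad\text{if } j=i,\qquad g^i_{(j,\ell)}=\pm M^{U}\quad\text{otherwise}.$$
Each entry has its own uniform sign and its own uniform $U\in[0,1]$. Let all entries of $\xi,\zeta\in\mathbb R^k$, $\omega\in\mathbb R^r$ and $\chi,\chi'\in\mathbb R$ be uniform in $[-1,1]$. All these choices are independent. The coordinates of the point are given in Table 1, with $e_0=0$.

| Coordinates | Red, type $(i,b)$ | Blue, type $i$ |
|---|---|---|
| $g\in\mathbb R^L$ | $\eta\,g^0$ | $g^i$ |
| $z\in\mathbb R^k$ | $\xi_ie_i+\frac1{8k}\sum_{j\ne i}\xi_je_j$ | $e_i+\eta\,\xi$ |
| $s\in\mathbb R^k$ | $e_i+\eta^2\zeta$ | $\eta^3\zeta$ |
| $a\in\mathbb R^r$ | $bA_i+\eta^2\omega$ | $\eta\,\omega$ |
| $h\in\mathbb R$ | $bH_i+\eta\,\chi$ | $\eta\,\chi$ |
| last coordinate | $\chi'$ | $\chi'$ |

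*Table 1: The coordinates of a random point.*

Let $F_2$ be its distribution on $\mathbb R^d$. Deleting the last coordinate gives $F_1$, and deleting $h$ as well gives $F_0$.

All three distributions have densities and bounded supports. A random simplex of $F_q$ has $N=L+2k+r+q+1$ vertices, and
$$N\le L+3k,\qquad N\tau\le2\phi k. \tag{1}$$

**Proposition 1.** For all large $d$ there are $M$, $\eta$ and a position $x_0$ such that
$$SD(F_0;x_0)\ge2^k\max\{SD^*(F_1),\,SD^*(F_2)\}.$$

This follows from Lemma 3 and Proposition 2 below, whose bounds differ by a factor $4^k$.

### 2.3 A Deep Position of the Projection

By Lemma 1, some $v$ satisfies $Ab=v$ for at least $(B/2)^k$ vectors $b\in[B]^k$. Put $s_0=1/(k+1/8)$. Let $x_0$ have $g=0$, $z=0$, $s=(s_0,\dots,s_0)$ and $a=s_0v$.

**Lemma 3.** For every $M>1$, $\ \liminf_{\eta\to0}SD(F_0;x_0)\ge2^{-L}(2^{-7}\theta)^k$.

*Proof.* Fix $b$ with $Ab=v$. Consider the simplices with exactly $2k$ red vertices, two of each type $(i,b_i)$, one with $\xi_i\ge1/2$ and one with $\xi_i\le-1/2$. They have $L+r+1$ blue vertices.

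In the linear system for the barycentric coordinates of $x_0$, replace the coordinates $a$ by $\eta^{-1}(a-\sum_ib_iA_is_i)$. The new coordinates vanish at $x_0$. As $\eta\to0$ they tend to $0$ at red vertices and to $\omega$ at blue vertices. In the limit system:

- the two red coefficients of each group have sum $s_0$;
- the blue coefficients have sum $1-ks_0=s_0/8$;
- the blue combination of the vectors $(g,\omega)$ is zero;
- the equations in $z$ hold.

The blue vectors $(g,\omega)$ have a symmetric density on $\mathbb R^{L+r}$. By Wendel's theorem, with probability $2^{-(L+r)}$ the blue coefficients are unique and positive. Suppose that they are.

Write the red coefficients of group $i$ as $s_0\mu_i$ and $s_0(1-\mu_i)$. The equation in $z_i$ becomes
$$\mu_i\xi_i^++(1-\mu_i)\xi_i^-=f_i(\mu),\qquad \xi_i^+\ge\tfrac12,\quad\xi_i^-\le-\tfrac12.$$
Here $f_i$ is affine, $|f_i|\le1/4$ on $[0,1]^k$, and the absolute values of its slopes have sum at most $1/4$. Solving for $\mu_i$ on the left defines a contraction of $[0,1]^k$ into its interior. The limit system is therefore nonsingular and has a positive solution. The same is true for all small $\eta$.

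Distinct $b$ give disjoint events, and $N(N-1)\cdots(N-2k+1)\ge L^{2k}$. By Fatou's lemma the lower limit is at least
$$\Big(\frac B2\Big)^kL^{2k}\Big(\frac{\tau}{4kB}\Big)^{2k}(1-\tau)^N2^{-(L+r)} .$$
Now use $L\tau=\phi k$, $r\le k$ and $(1-\tau)^N\ge e^{-4\phi k}\ge2^{-k}$. $\square$

## 3 Bounding the Depth of Every Position

Throughout this section $q\in\{1,2\}$. The symbol $o_M(1)$ denotes a quantity at most $C_d/\log M$, where $C_d$ depends only on $d$. In particular it is uniform in $\eta$ and in the position considered.

### 3.1 The Signs

The $g$-coordinates are spread over many scales, so that determinants are dominated by single terms. This device comes from the stretched point sets of [4]. The use of random exponents to avoid ties is a form of the isolation lemma [14].

Let $\Gamma$ be a matrix with $L$ rows. Its column $0$ is a fixed vector, and its other columns, at most $N$ in number, are the $g$-coordinates of independent random vertices of given types. Let $\mu$ be a nonnegative vector indexed by the columns, with $\mu_0=1$ and some other entry positive. Call a pair $(\rho,p)$ *tight* if
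$$|\Gamma_{\rho p}|\,\mu_p\ge\frac1{8N}\max_{p'}|\Gamma_{\rho p'}|\,\mu_{p'} .$$
The tight pairs form a bipartite graph on the rows and columns. It does not depend on the signs of the entries.

**Lemma 4.** With probability $1-o_M(1)$, the tight graph is a forest for every $\mu$.

*Proof.* Around a tight cycle the factors $\mu_p$ cancel. So the alternating product of the $|\Gamma_{\rho p}|$ along the cycle lies between $(8N)^{-L}$ and $(8N)^L$. The logarithm of this product contains an independent summand $\pm U\log M$. For each of the finitely many possible cycles, the event therefore has probability $o_M(1)$. $\square$

For a position $x$, let $E(x)$ be the event that the random simplex of $F_q$ contains $x$ for some choice of the signs in the $g$-coordinates of its vertices.

**Lemma 5.** $SD(F_q;x)\le8^k2^{-L}\Pr(E(x))+o_M(1)$.

*Proof.* Let column $0$ of $\Gamma$ be the negative of the $g$-part of $x$. Condition on the types and on all coordinates other than $g$. By Cramer's rule the barycentric coordinates of $x$ are $\lambda_p=D_p/D_0$. Each $D_p$ is a multilinear polynomial in the random entries of $\Gamma$ with at most $N!$ terms, and $D_0$ is almost surely not the zero polynomial.

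The logarithm of the absolute ratio of two distinct terms contains an independent summand $\pm U\log M$. So, with probability $1-o_M(1)$, each nonzero polynomial $D_p$ has a term whose absolute value $T_p$ is at least three times the sum of the absolute values of the others. Put $T_p=0$ if $D_p$ is the zero polynomial, and let $\mu_p=T_p/T_0$. Then $\mu$ does not depend on the signs, and
$$\mu_p/2\le|\lambda_p|\le2\mu_p.$$
Now condition also on the absolute values of the entries, assuming this event and that of Lemma 4.

Suppose that some choice of signs puts $x$ in the simplex. With $\lambda_0=1$, each row satisfies $\sum_p\Gamma_{\rho p}\lambda_p=0$. Let $t=\max_p|\Gamma_{\rho p}|\mu_p$. The maximizing term of this sum has absolute value at least $t/2$, while the terms that are not tight total at most $t/4$. Hence every row has two tight entries of opposite signs.

The forest has at most $L+N$ edges, so at least $2L-N$ rows have exactly two tight entries. These rows and entries do not depend on the signs. In each such row the two signs differ with probability $1/2$, independently of the other rows. The conditional probability of containing $x$ is thus at most $2^{-(2L-N)}\le8^k2^{-L}$. Outside $E(x)$ it is zero. $\square$

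### 3.2 The Blue Coefficients

The next lemma shows that the total coefficient of each blue type is essentially determined by the number of vertices of that type. Linear constraints on these totals are therefore rarely satisfied.

**Lemma 6.** Fix $g\in\mathbb R^L$, $w>0$ and an affine subspace $W\subseteq\mathbb R^k$ of dimension at most $(1-\delta)k$. Let $M\ge8N^2$, and take $N'\le N$ independent blue points with $g$-coordinates $g_p$. Consider the event that, for some choice of signs, there are $\lambda_p\ge0$ with
$$\sum_p\lambda_p=w,\qquad\sum_p\lambda_pg_p=g,\qquad (y_1,\dots,y_k)\in W,$$
where $y_i$ is the sum of $\lambda_p$ over the points of type $i$. Its probability is at most
$$e\sqrt N\,48^k\,(16/\sqrt m)^{\delta k-1}+o_M(1).$$
If $N'<L$, its probability is $o_M(1)$.

*Proof.* Take $-g$ as column $0$ and $\mu=\lambda$, and assume that the tight graph is a forest. Each row sums to zero, so it has at least two tight entries. Root each tree at a column, choosing column $0$ in the tree that contains it. Match each row to one of its children. This matches the rows to distinct blue points along tight pairs, so $N'\ge L$.

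Let $n_i$ be the number of points of type $i$, and let $n_i'$ be the number of those that are matched. By (1),
$$\sum_{i\in[k]}(n_i-n_i')\le3k.$$

Put $u_i=\log_M(w/y_i)\in[0,\infty]$. The maximum in any row is at least $w/N$, and in row $(i,\ell)$ it is at least $M^\ell y_i/N$. Since $M\ge8N^2$, we obtain three implications:

- If a point of type $i$ is tight in a row $(j,\ell)$ with $j\ne i$, then $My_i\ge w/M$, so $u_i\le2$.
- If a point of type $i$ is tight in row $(i,\ell)$, then $M^{\ell+1}y_i\ge w/M$, so $u_i\le\ell+2$.
- If a point of another type is tight in row $(i,\ell)$, then $Mw\ge M^{\ell-1}y_i$, so $u_i\ge\ell-2$.

Thus every row $(i,\ell)$ with $\ell>u_i+2$ is matched to type $i$. In particular $u_i\le2$ implies $n_i'\ge2m-4$. If $u_i>2$, only rows $(i,\ell)$ with $\ell\ge u_i-2$ can be matched to type $i$.

Let $K=\{i\in[k]:0<n_i'<2m-4\}$. It follows that
$$|u_i-(2m-n_i')|\le3\qquad(i\in K). \tag{2}$$

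Let $W'$ be the linear span of the projection of $W$ to $\mathbb R^K$, and let $f_i$ be the coordinate functionals on $W'$. Choose a basis $\{f_j:j\in I\}$ of the dual space that maximizes the absolute determinant of the functionals $f_j/y_j$. If $K$ is empty, take $I$ empty. Then $|I|\le(1-\delta)k+1$.

Write $f_i=\sum_{j\in I}c_{ij}f_j$, where the $c_{ij}$ depend only on $W$, $K$ and $I$. By maximality and Cramer's rule, $|c_{ij}|y_j\le y_i$. Hence
$$\max_{j\in I}|c_{ij}|y_j\le y_i\le k\max_{j\in I}|c_{ij}|y_j .$$
Together with (2), this gives
$$\Big|\,n_i'-\max_{j\in I}\big(\log_M|c_{ij}|+n_j'\big)\Big|\le7\qquad(i\in K\setminus I).$$

There are at most $3^k$ choices of $(K,I)$, and at most $\binom{4k}k\le16^k$ choices of the differences $n_i-n_i'$. Fix them. Given $(n_j)_{j\in I}$, each $n_i$ with $i\in[k]\setminus I$ must either take one of at most 15 specified values or be at least $2m-4$.

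First suppose that the counts $n_0,\dots,n_k$ are independent Poisson variables with their actual means. For $i\ge1$ the mean lies in $[m,m+3/2]$. Each single value then has probability at most $1/\sqrt m$, and by Chebyshev's inequality so does the tail $n_i\ge2m-4$. All the conditions hold with probability at most $(16/\sqrt m)^{\delta k-1}$.

The actual counts are these Poisson variables conditioned to have sum $N'$. That event has probability at least $1/(e\sqrt{N})$, and the bound follows. $\square$

### 3.3 The Maximum Depth

**Proposition 2.** If $d$ is large, and $M$ is large in terms of $d$, then for $q=1,2$,
$$\limsup_{\eta\to0}SD^*(F_q)\le2^{-L}(2^{-9}\theta)^k .$$

*Proof.* Take $\eta_t\to0$ and positions $x_t$ along which the upper limit is attained. The supports are uniformly bounded, so we may assume that $x_t$ converges. Write $g,z,s,a,h$ for the corresponding parts of the limit. We may also assume that the coordinate $s_i$ of $x_t$, divided by $\eta_t^2$, converges to some $\sigma_i\in[-\infty,\infty]$ for each $i$.

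Use the same underlying random variables for all $t$, and let $E$ be the event that $E(x_t)$ occurs for infinitely many $t$. By Lemma 5 and Fatou's lemma, it suffices to prove
$$\Pr(E)\le3\,(2^{-13}\theta)^k+o_M(1). \tag{3}$$

**The limit equations.** On $E$, pass to a subsequence along which the chosen signs are constant and the barycentric coordinates converge to a vector $\lambda$. Let $P$ be the set of red vertices with $\lambda_p>0$, and call them *active*. Let $(i_p,b_p)$ be their types. Let $y_i$ be the total coefficient of the blue vertices of type $i$. Table 1 gives
$$\sum_{p\text{ blue}}\lambda_pg_p=g,\qquad y+\sum_{p\in P}\lambda_pz_p=z, \tag{4}$$
$$\sum_{p\in P}\lambda_p\,(e_{i_p},\ b_pA_{i_p},\ b_pH_{i_p})=(s,a,h). \tag{5}$$
The total blue coefficient is the fixed number $w=1-\sum_is_i$.

Call a group *empty* if it contains no red vertex at all, and let $k_0$ be the number of empty groups. For an empty group $i$, dividing the equation in $s_i$ by $\eta_t^2$ gives
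$$\sum_{p\in P}\lambda_p\zeta_{p,i}=\sigma_i . \tag{6}$$

For any set $P$ of red vertices, let $\Pi_P\subseteq\mathbb R^P$ be the affine solution set of (5) and (6). We use the following elementary fact. Given an affine subspace that misses the origin, an equation with a fixed right side, whose coefficient vector has a density, almost surely lowers its dimension by one. If the subspace is a point, the intersection is almost surely empty.

If the active set is nonempty, then $s\ne0$, so the solution set of (5) misses the origin. There are finitely many sets $P$, and the equations (6) have independent coefficients. Hence, almost surely, a nonempty active set satisfies
$$\dim\Pi_P=|P|-\operatorname{rk}(P)-k_0, \tag{7}$$
where $\operatorname{rk}(P)$ is the rank of the vectors in (5).

**Case 1: $\dim\Pi_P\le(1-\delta)k$.** This includes $P=\emptyset$.

If $w=0$, then $P\neq\emptyset$ and $y=0$. The second part of (4) imposes $k$ more equations with independent continuous coefficients on $\Pi_P$. Almost surely they have no solution.

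If $w>0$, condition on which vertices are red and on all their data. By (4), $y$ lies in
$$\Big\{z-\sum_{p\in P}\lambda_pz_p:\ \lambda\in\Pi_P\Big\}.$$
This is an affine subspace of dimension at most $(1-\delta)k$, determined by $P$, so Lemma 6 applies. If there are more than $3k$ red vertices, there are fewer than $L$ blue ones, and the probability is $o_M(1)$. Otherwise there are at most $8^k$ choices of $P$. By the choice of $m$, for large $k$ this case has probability at most
$$e\sqrt N\,384^k(16/\sqrt m)^{\delta k-1}+o_M(1)\le(2^{-13}\theta)^k+o_M(1).$$

**Counting red vertices.** From now on assume $\dim\Pi_P>(1-\delta)k$. Let $V=\{i:s_i>0\}$ and write $|V|=\gamma k$. The set $V$ is fixed, and it consists of the groups containing active vertices.

Let $T\subseteq V$ be the set of groups containing active vertices with two different labels. For $i\in T$, the difference of two vectors in (5) is a nonzero multiple of $(0,A_i,H_i)$. By Lemma 1,
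$$\operatorname{rk}(P)\ge|V|+\min(|T|,\beta k).$$
Each of the $k-|V|-k_0$ nonempty groups outside $V$ contains an inactive red vertex. Let $n_{\rm red}$ be the number of red vertices. Then (7) yields
$$|P|\ge(1-\delta+\gamma)k,\qquad n_{\rm red}\ge(2-\delta)k+\min(|T|,\beta k). \tag{8}$$
For an integer $J\ge k$, (1) gives
$$\binom NJ\tau^J\le(eN\tau/J)^J\le(6\phi)^J. \tag{9}$$

**Case 2: $|T|\ge\beta k$.** By (8) and (9), this case has probability at most
$$(6\phi)^{(2-\delta+\beta)k}\le(432\,\phi^{2+\beta})^k\le(2^{-13}\theta)^k .$$

**Case 3: $|T|<\beta k$.** For $i\in V\setminus T$, the active vertices of group $i$ have a common label $b_i$ and total coefficient $s_i$. By (5) and Lemma 2, the pair $(T,b)$ belongs to a fixed list of at most $2^kB^{\gamma k/2}$ pairs.

Fix such a pair. Every active vertex has a type $(i,b_i)$ with $i\in V\setminus T$, or lies in a group of $T$. These types form a fraction at most
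$$\psi=\frac{\gamma+1/B}{B}$$
of all red types, because $\beta\le B^{-2}$.

By (8), there is a set of $J=\lceil(2-\delta)k\rceil$ red vertices of which $J_1=\lceil(1-\delta+\gamma)k\rceil\le J$ have such types. By (9), this has probability at most
$$2^J(6\phi)^J\psi^{J_1}\le\big(144\,\phi^{2-\delta}\,\psi^{1-\delta+\gamma}\big)^k .$$
Since $1-\delta+\gamma\in[1/2,2]$ and $\gamma+1/B\le2$,
$$\psi^{1-\delta+\gamma}\le4\,B^{-1+\delta-\gamma}(\gamma+1/B)^{1/2}.$$
Sum over the list, and use $(B/\phi)^\delta\le2$ and $(\gamma+1/B)B^{-\gamma}\le2/\ln B$. This case has probability at most
$$\Big(2304\,\theta\,\big[(\gamma+1/B)B^{-\gamma}\big]^{1/2}\Big)^k\le\Big(2304\,\theta\sqrt{2/\ln B}\Big)^k\le(2^{-13}\theta)^k .$$

The three cases prove (3). $\square$

This completes the proof of Proposition 1.

## 4 Median and Outliers

The outliers are placed in a small distant cluster. From outside, the cluster looks like one point, so it can only simulate the deletion of one coordinate. A position inside the cluster can use two outliers at once, and so benefits from the deletion of two.

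*Proof of Theorem 1.* Take $F=F_2$ from Proposition 1, supported in a ball of radius $R_0$ about the origin. Put
$$\Delta=\max\{SD^*(F_1),SD^*(F_2)\}>0,\qquad\varepsilon=2^{-k/3},\qquad c=\frac1{10m+15}.$$
For large $d$ we have $\varepsilon\le\frac12e^{-cd}$ and $(d+1)\varepsilon\le\frac12$. Let $o=(x_0,0,R')$ for a large number $R'$, and let $\mathcal U$ be the open unit ball about $o$. We require $R'>2R_0+1$, and that $\mathcal U$ be at distance at least $R$ from the convex hull of the support of $F$.

**Positions outside $\mathcal U$.** Let $X_1,X_2,\dots$ be independent with distribution $F$. Project centrally from $o$ onto the hyperplane on which the last coordinate vanishes. If $x\ne o$ lies in $\operatorname{conv}(o,X_1,\dots,X_d)$, then its image lies in the convex hull of the images of the $X_p$.

As $R'\to\infty$, this projection converges uniformly on the support of $F$ to the deletion of the last coordinate. By semicontinuity, we can fix $R'$ so large that
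$$\Pr\big(x\in\operatorname{conv}(o,X_1,\dots,X_d)\big)\le2\Delta\qquad\text{for all }x\ne o .$$
The convex hull of $o$ and at most $d-1$ of the $X_p$ contains a given $x\ne o$ with probability zero. So, if the contamination is a point mass at $o$, every $x\ne o$ has depth at most $\Delta+2(d+1)\varepsilon\Delta\le2\Delta$.

By semicontinuity again, there is $\varrho\in(0,1/4)$ such that, for every $Q$ supported within distance $2\varrho$ of $o$,
$$SD\big((1-\varepsilon)F+\varepsilon Q;\,x\big)\le3\Delta\qquad(x\notin\mathcal U). \tag{10}$$

**Positions among the outliers.** Put $o^\pm=o\pm\varrho e_{d-1}$ and $o'=o-\varrho e_d$. With probability $SD(F_0;x_0)\ge2^k\Delta$, the projections of $X_1,\dots,X_{d-1}$ to $\mathbb R^{d-2}$ span a simplex with $x_0$ in its interior. In that event, $\operatorname{conv}(X_1,\dots,X_{d-1})$ meets the plane $\{x_0\}\times\mathbb R^2$ in a single point $u=(x_0,u_1,u_2)$ of its relative interior.

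Since $|u_1|<R'-u_2-\varrho$, the point $o'$ is interior to the triangle $u\,o^+o^-$. Hence $o'$ is interior to the simplex $\operatorname{conv}(X_1,\dots,X_{d-1},o^+,o^-)$.

Let $Q$ be uniform on three balls of equal radius about $o^+$, $o^-$ and $o'$. By semicontinuity, if the radius is small enough, then every $y$ in the ball about $o'$ satisfies
$$SD(G;y)\ge\frac12(d+1)d\Big(\frac\varepsilon3\Big)^2(1-\varepsilon)^{d-1}2^k\Delta\ge3\cdot2^{k/3}\Delta. \tag{11}$$

Inequalities (10) and (11) prove the stated bound. A hyperplane separates $\mathcal U$ from the support of $F$, so every position in $\mathcal U$ has halfspace depth at most $\varepsilon$. $\square$

*Proof of Theorem 2.* We use the uniform approximation of simplicial depth by samples, as in Dümbgen [9]. Let $\mathcal C$ consist of all balls, all sets $\{v:x\in\operatorname{conv}(v,v_1,\dots,v_d)\}$, and the corresponding sets for open simplices. Replacing one vertex at a time shows that, for any distributions $G,G'$,
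$$|SD(G;x)-SD(G';x)|\le(d+1)\sup_{C\in\mathcal C}|G(C)-G'(C)| .$$
The same holds for open simplices.

The family $\mathcal C$ is semialgebraic of bounded complexity, so it has finite VC dimension. By [20], for every $\kappa>0$, a sufficiently large sample from any distribution approximates all masses in $\mathcal C$ within $\kappa$ with probability at least $1/2$. The required size depends only on $d$ and $\kappa$.

Let $\mathcal S$ be such a sample of $n$ points from $F$, in general position. Given $R$, take $Q$ as above, and let $\mathcal T$ be such a sample from $Q$ of size $\lceil\varepsilon n/(1-\varepsilon)\rceil\le e^{-cd}n$. We may assume that $\mathcal S\cup\mathcal T$ is in general position, since this holds almost surely. Its empirical distribution is within $\kappa+1/n$ of $G$ on $\mathcal C$.

Requiring distinct vertices changes a depth by at most $(d+1)^2/n$. Open and closed simplices give the same depth for $G$. Hence, for $\kappa$ small and $n$ large, independently of $R$, both $SD_{Liu}$ and $SD_{BRS}$ are within $\Delta$ of $SD(G;\cdot)$ everywhere.

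By (10) and (11), every position in the ball about $o'$ is then deeper than every position outside $\mathcal U$. That ball contains at least a quarter of $\mathcal T$ when $\kappa\le1/12$. $\square$

## 5 Lower Bounds on the Depth of the Median

**Lemma 7.** If $F$ has a density on $\mathbb R^d$ and $d\ge2$, then $SD(F;x)\le(d+1)\,2^{1-d}\,HD(F;x)$.

*Proof.* A simplex containing $x$ has a vertex $v$ in any given closed halfspace containing $x$. Condition on $v\ne x$ and project along the line $vx$. The image of $x$ must lie in the convex hull of the images of the other $d$ vertices. By [21], this has probability at most $2^{1-d}$. Sum over the $d+1$ choices of the vertex. $\square$

We also need a selection lemma with an exponential constant. The next one is weaker than the result of Norin reported in [1], and we claim no novelty for it. It is included to keep Theorem 3 self-contained.

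**Lemma 8.** If $F$ has a density on $\mathbb R^d$ and $N=d+1$, then $SD^*(F)\ge2^{-N}N!/N^N$.

*Proof.* We use Tyler's theorem [10, 19]: a random vector in $\mathbb R^N$ that gives mass zero to every proper linear subspace has an invertible linear image whose direction $v$ satisfies $\mathbb E\,vv^{\mathsf T}=I/N$. Apply it to $(X,1)$, where $X$ has distribution $F$. Let the columns $v_1,\dots,v_N$ of $V$ be independent copies of $v$. A fixed nonzero vector lies in their positive cone with probability at most $SD^*(F)$.

We have $\mathbb E(\det V)^2=N!/N^N$. Let $\mathbb E^*$ denote expectation under the distribution weighted by $(\det V)^2$. Under this weighting each $v_i$ keeps its distribution, and $(v_1,v_2)$ has relative density $\frac N{N-1}(1-\langle v_1,v_2\rangle^2)$. Since $\mathbb E\langle v_1,v_2\rangle^3=|\mathbb E\,v^{\otimes3}|^2\ge0$,
$$N(N-1)\,\mathbb E^*\langle v_1,v_2\rangle\le N^2|\mathbb E\,v|^2 .$$

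Let $\lambda$ consist of $N$ independent absolute values of standard normal variables, and put $\bar y=\mathbb E^*V\lambda$. The last inequality gives $\mathbb E^*|V\lambda-\bar y|^2\le N=\mathbb E|\lambda|^2$. If $Y$ is normal with mean $\bar y$ and identity covariance, a change of variables gives
$$\Pr(Y\in\operatorname{cone}V\mid V)=2^{-N}|\det V|\ \mathbb E_\lambda\exp\big(\tfrac12|\lambda|^2-\tfrac12|V\lambda-\bar y|^2\big).$$
The columns are unit vectors, so $|\det V|\ge(\det V)^2$. Averaging over $V$ and applying Jensen's inequality under $\mathbb E^*$ proves the lemma. $\square$

*Proof of Theorem 3.* By Lemmas 7 and 8, every simplicial median of a distribution with a density has halfspace depth at least
$$\frac{1}{4(d+1)}\cdot\frac{(d+1)!}{(d+1)^{d+1}}\ge\frac{e^{-(d+1)}}{4(d+1)} .$$
If $\varepsilon<\alpha_d$, every simplicial median $x$ of $(1-\varepsilon)F+\varepsilon Q$ satisfies $HD(F;x)\ge\alpha_d-\varepsilon>0$. These positions form a bounded set, so $\alpha_d\le\varepsilon_d$. Theorem 1 gives $\varepsilon_d\le e^{-cd}$. $\square$

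The asymmetry of $F$ in Theorem 1 is necessary.

**Corollary 1.** If $F$ is centrally symmetric with a density on $\mathbb R^d$ and $d\ge2$, the breakdown point of its simplicial median is at least $1/(3(d+1))$.

*Proof.* Let $\varepsilon<1/(3(d+1))$. After contamination, the center of $F$ has depth at least $(1-\varepsilon)^{d+1}2^{-d}\ge\frac23\,2^{-d}$. By Lemma 7, every median has halfspace depth at least $1/(3(d+1))$, which exceeds $\varepsilon$. The medians are therefore bounded, as in the previous proof. $\square$

## 6 Open Problems

### 6.1 The Exponent

The constant $c$ obtained here is extremely small, and $d_0$ is correspondingly large. Theorem 3 determines the type of decay but not its rate. Do $\alpha_d^{1/d}$ and $\varepsilon_d^{1/d}$ converge, and do they have the same limit? Explicit examples in moderate dimensions would also be useful.

### 6.2 Other Classes of Distributions

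Corollary 1 shows that central symmetry restores a breakdown point of order at least $1/d$. We do not know whether log-concavity gives a bound polynomial in $1/d$.

The gap in Proposition 1 is related to small cuts in graphs of polytopes. The simplices covering a position correspond to the vertices of a polytope, and adding a coordinate selects the edges crossing a hyperplane. Polytopes with exponentially small expansion are known [6]. Our construction needs more, since the bound must hold at every position. It would be useful to identify conditions on a distribution that exclude such cuts.

## 7 Summary

In high dimensions, an exponentially small fraction of outliers can capture the simplicial median of a suitably chosen distribution. This happens for densities and for large data sets in general position, so it cannot be repaired by changing how the boundaries of simplices are counted. Over distributions with densities, the worst-case breakdown point and halfspace depth of the simplicial median are both $e^{-\Theta(d)}$, whereas the halfspace median guarantees $1/(d+1)$ for both.
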